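\documentclass[12pt]{article}
\usepackage[margin=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs,times}
\usepackage[round]{natbib}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{condition}{C}
\numberwithin{equation}{section}
\allowdisplaybreaks
\newcommand{\x}{\bm{x}}
\newcommand{\y}{\bm{y}}
\newcommand{\X}{\bm{X}}
\newcommand{\g}{\bm{g}}
\newcommand{\be}{\bm{\beta}}
\newcommand{\hb}{\hat{\bm{\beta}}}
\newcommand{\De}{\bm{\Delta}}
\newcommand{\Gtr}{\bm{\Gamma}^{tr}}
\newcommand{\Gte}{\bm{\Gamma}^{te}}
\newcommand{\CPE}{\mathrm{CPE}}

\title{The Price of Covariate Shift in Sparse Regression:\\ Minimax Rates and Computational Limits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\cite{cao2025} derived two convergence rates for correctly specified sparse regression under covariate shift: a fast rate when the first two moments of the inputs change little, and a slow rate when the shift is unrestricted. We determine the minimax rate between these extremes, for bounded inputs and a well-conditioned training design. If $m$ of the $p$ variables are relevant and the importance weights are at most $B$, the rate is $\min\{\sqrt B,m\}\,m\log p/n$. The price of the shift is therefore $\sqrt B$ rather than $B$. We also find the exact rate when the weights have only a $q$th moment. A polynomial-time procedure attains these rates by using unlabeled test inputs, without knowing the sparsity, the weights or their moments. The unweighted greedy procedure can be slower by a power of $n$. Without test inputs, the minimax rate remains attainable up to a logarithm, but under the planted clique hypothesis no polynomial-time method improves on the price $\min\{B,m\}$ by a power of $n$. If the shift is controlled only through second moments, every method that ignores the test inputs pays this larger price.
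\end{abstract}

\section{Introduction}

Under covariate shift, the training and test inputs follow different distributions while the conditional distribution of the response is unchanged. The standard advice, which goes back to \cite{shimodaira2000}, is to reweight the training data if the model is misspecified and to leave them alone if it is correct. \cite{ge2024} confirmed the second half of this advice for regular parametric models, where the unweighted maximum likelihood estimator is minimax optimal in large samples. Minimax results are also available for linear regression over ellipsoids \citep{lei2021,liu2025} and for nonparametric regression \citep{ma2023,zamolodtchikov2026}. For kernel regression, \cite{ma2023} showed that importance weights bounded by $B$ reduce the effective sample size from $n$ to $n/B$. For sparse regression, \cite{pathak2024} studied shifts that make the training design ill-conditioned relative to an isotropic test design.

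\cite{imori2025} and \cite{cao2025} considered the complementary situation, in which the training design is well conditioned but the test inputs may be strongly correlated. Besides an importance-weighted greedy procedure for misspecified models (IWOGA+HDIWIC), they analyzed the unweighted procedure OGA+HDIC of \cite{ing2020} under correct specification. With $m$ relevant variables, its test error is of order at most $m\log p/n$ if the first two moments of the inputs change by a bounded amount, and at most $m^2\log p/n$ in general. These are upper bounds, and they leave three questions open. What is the best possible rate for a shift of a given size? Does an unweighted procedure attain it? Are test inputs of any use when the model is correct?

This article answers all three. In the simplest case $2\le B\le m$, the best worst-case error is of order $m\log p/n$ times the factor in the following table.
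\begin{center}
\begin{tabular}{lccc}
\toprule
 & With test inputs & \multicolumn{2}{c}{Without test inputs}\\
Quantity bounded by $B$ & (polynomial time) & any method & polynomial time\\
\midrule
Importance weights & $\sqrt B$ & $\sqrt B$, up to $\sqrt{\log B}$ & $B^{\,\dagger}$\\
Ratio of second moments & $\sqrt B$ & $B$ & $B$\\
\bottomrule
\end{tabular}\\[3pt]
{\small $^\dagger$Up to arbitrarily small powers of $n$, assuming the planted clique hypothesis.}
\end{center}
Thus, in a correctly specified sparse model, test inputs have a computational value in the first row and a statistical value in the second. We also obtain the exact rate under the moment condition on the weights used by \cite{cao2025}, and we show that OGA+HDIC misses it for every finite moment order. All our results concern correct specification, bounded inputs, and the sparsity range $m\le(n/\log p)^{1/2}$ of that paper.

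Our estimators add constraints to the Dantzig selector of \cite{candes2007}, in the spirit of the polyhedral estimates of \cite{juditsky2020}. Balancing weights of the kind we use were developed for a single linear functional by \cite{javanmard2014} and \cite{athey2018}, and debiasing was applied to a single test point by \cite{tripuraneni2020}. \cite{alquier2012} proposed versions of the Lasso and the Dantzig selector that use test inputs. To our knowledge, the rates and the separations obtained here are new.

Section \ref{sec:2} fixes the assumptions and gives the minimax rate when test inputs are available. Section \ref{sec:3} treats procedures that use only the training sample. The proofs are collected in Section \ref{sec:4}.

\section{Convergence rate with unlabeled test inputs}\label{sec:2}

\subsection{Sparse Regression under Covariate Shift: Notation and Assumptions}

Consider the model
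\begin{equation}
y=\be^\top\x+\varepsilon,\qquad \x=(x_1,\dots,x_p)^\top .
\end{equation}
We observe independent copies $(y_t,\x_t)$, $t=1,\dots,n$, with $\x_t\sim P$. We also observe $N\ge0$ further independent inputs from the test distribution $Q$, without their responses. Neither $P$ nor $Q$ is known. Let $\Gtr=E_P[\x\x^\top]$ and $\Gte=E_Q[\x\x^\top]$. These matrices are not centered, so a shift in the mean is part of $\Gte$, and one coordinate may serve as an intercept. The conditional prediction error of a predictor $\hat y$ is $E_Q[(\hat y(\x)-\be^\top\x)^2]$, with the data held fixed. For $\hat y(\x)=\hb^\top\x$ it equals
\[
\CPE(\hb)=(\hb-\be)^\top\Gte(\hb-\be).
\]

Let $c_n=(\log p/n)^{1/2}$. Fix $\kappa\in(0,1/2]$, $R>0$ and $q\in(0,\infty]$, and put $\gamma=q/(1+q)$, with $\gamma=1$ if $q=\infty$. The quantities $p$, $m$, $N$ and $B\ge2$ may depend on $n$.

\begin{condition}\label{c1}
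$p\ge n$, and $m$ is an integer with $1\le m\le c_n^{-1}$.
\end{condition}

\begin{condition}\label{c2}
$\|\x\|_\infty\le1$ almost surely under $P$ and $Q$, $\lambda_{\min}(\Gtr)\ge\kappa$, and $E[e^{\lambda\varepsilon}\mid\x]\le e^{\lambda^2/2}$ for all $\lambda\in\mathbb R$.
\end{condition}

\begin{condition}\label{c3}
The importance weight $w=dQ/dP$ exists, and $(E_Q[w^q])^{1/q}\le B$. For $q=\infty$ this means $w\le B$.
\end{condition}

\begin{condition}\label{c4}
$\|\be\|_1\le R$ and $\sum_{j=1}^p\min\{|\beta_j|,c_n\}\le Rmc_n$.
\end{condition}

\noindent
As an alternative to (C\ref{c3}), we also consider the following consequence of $w\le B$.

\begin{condition}\label{c5}
$\Gte\preceq B\,\Gtr$.
\end{condition}

With $B$ fixed, (C\ref{c3}) is the weight condition of \cite{cao2025}. Condition (C\ref{c4}) covers $m$-sparse vectors of bounded $\ell_1$ norm. It also covers the sparsity condition of that paper, which asks that for some $\xi\ge0$,
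\begin{equation}\label{eq:xi}
\|\be\|_2\le C_\xi,\qquad \|\be_J\|_1\le C_\xi\|\be_J\|_2^{2\xi/(2\xi+1)}\quad\text{for all }J\subset\{1,\dots,p\}.
\end{equation}
By Lemma \ref{lem:sparse}, all our upper and lower bounds hold for the class \eqref{eq:xi} with $m=\lfloor c_n^{-1/(1+\xi)}\rfloor$. In this notation, Theorem 3.2 of \cite{cao2025} bounds the error of OGA+HDIC by
\begin{equation}\label{eq:two}
m^2c_n^2\asymp c_n^{\frac{2\xi}{1+\xi}}\quad\text{in general},\qquad
mc_n^2\asymp c_n^{\frac{1+2\xi}{1+\xi}}\quad\text{for a bounded change of moments}.
\end{equation}
The second rate is the usual one without shift \citep{raskutti2011}. Our boundedness and noise assumptions are stronger than the tail conditions of \cite{cao2025}. On the other hand, we need neither their $\ell_1$ bounds on the regression of one covariate on others nor any lower bound on $\lambda_{\min}(\Gte)$.

For the statistical lower bounds we assume that, for a fixed $\eta>0$,
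\begin{equation}\label{eq:eta}
m\le p^{1/2-\eta}.
\end{equation}
For the class \eqref{eq:xi} with $\xi>0$, this already follows from $p\ge n$. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $(\kappa,R,q,\eta)$, and $n$ is assumed to exceed such a constant.

\subsection{Main results}

Let $\X$ be the $n\times p$ training design, with columns $\X_j$, and let $\y$ be the response vector. On $\mathbb R^n$, write $\langle\g,\bm h\rangle_n=\g^\top\bm h/n$, with norm $\|\cdot\|_n$. Let $\mathcal G$ be a finite family of pairs $(\g,k)$, where $\g\in\mathbb R^n$ and $k$ is a positive integer. Define
\begin{equation}\label{eq:lp}
\hb(\mathcal G)\in\arg\min\Big\{\|\bm b\|_1:\ |\langle\g,\y-\X\bm b\rangle_n|\le4\sqrt k\,c_n\|\g\|_n\ \text{ for all }(\g,k)\in\mathcal G\Big\},
\end{equation}
and set $\hb(\mathcal G)=\bm0$ if this linear program is infeasible. The family $\mathcal G_0=\{(\X_j,1):j\le p\}$ gives the ordinary Dantzig selector.

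Let $\hat{\bm\Gamma}^{te}$ be the sample second-moment matrix of the test inputs, and let $\bm e_j$ be the $j$th unit vector. For $1\le j\le p$ and integers $0\le i\le\log_2n$, compute
\begin{equation}\label{eq:bal}
\g_{ji}\in\arg\min\Big\{\big\|\X^\top\g/n-\hat{\bm\Gamma}^{te}\bm e_j\big\|_\infty:\ \|\g\|_n\le2^i\Big\}.
\end{equation}
The \emph{balanced Dantzig selector} $\hb^{\rm bal}$ is \eqref{eq:lp} with all pairs $(\g_{ji},1)$ added to $\mathcal G_0$. It is computed by polynomially many convex programs of polynomial size. It does not use $m$, $q$, $B$ or $w$, and it needs no model for $w$.

Its error is governed by
\[
\Psi_m=\max_{j\le p}\ \inf_{g\in L^2(P)}\Big\{\|g\|_{L^2(P)}+m\,\big\|E_P[g(\x)\x]-E_Q[x_j\x]\big\|_\infty\Big\},
\]
which measures how costly it is to reproduce one column of $\Gte$ by weighting the training distribution. The first theorem requires no relation between $P$ and $Q$.

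\begin{theorem}\label{thm:oracle}
Assume (C\ref{c1}), (C\ref{c2}), (C\ref{c4}) and $N\ge1$. With probability at least $1-C/p$,
\[
\CPE(\hb^{\rm bal})\le C\,mc_n^2\Big\{1+\Psi_m+m\Big(\frac{\log p}{N}\Big)^{1/2}\Big\}.
\]
\end{theorem}

The last term is at most one when $N\ge m^2\log p$. By (C\ref{c1}), $N\ge n$ is always enough. Now define
\begin{equation}\label{eq:rho}
\rho_n=m^2c_n^2\,\min\Big\{1,\frac{B}{m^2}\Big\}^{\min\{\gamma,1/2\}} .
\end{equation}

\begin{theorem}\label{thm:minimax}
Assume (C\ref{c1}), \eqref{eq:eta} and $N\ge m^2\log p$. Then
\[
c\rho_n\le\inf_{\hb}\ \sup\ E[\CPE(\hb)]\le C\rho_n,
\]
where the supremum is over all $(P,Q,\be)$ and noise distributions satisfying (C\ref{c2})--(C\ref{c4}). The lower bound holds even for estimators that know $P$ and $Q$. Throughout the class, $\CPE(\hb^{\rm bal})\le C\rho_n$ with probability at least $1-C/p$. The same statements hold with (C\ref{c5}) in place of (C\ref{c3}), taking $\gamma=1$ in \eqref{eq:rho}.
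\end{theorem}

For $q\ge1$, and under (C\ref{c5}), the rate is $\rho_n=\min\{\sqrt B,m\}\,mc_n^2$. The square root has a simple source. With $\De=\hb-\be$, the test error is at most $\|\De\|_1\|\Gte\De\|_\infty$. The unweighted constraints keep the first factor of order $mc_n$, so only the second factor, of order $\sqrt B\,c_n$, is affected by the shift.

For the class \eqref{eq:xi} with $B$ fixed,
\begin{equation}\label{eq:rhoxi}
\rho_n\asymp c_n^{\,2-\frac{2}{(1+\xi)(1+\min\{q,1\})}} .
\end{equation}
As $q$ increases from $0$ to $1$, this moves continuously from the first rate in \eqref{eq:two} to the second. Taking $B\ge m^2$ in Theorem \ref{thm:minimax} shows that the first rate in \eqref{eq:two} cannot be improved for unrestricted shifts. For $q<1$, the rate that \cite{cao2025} prove for IWOGA+HDIWIC is $c_n^{2q(1+2\xi)/\{(1+q)(1+\xi)\}}$, apart from logarithms. That result allows misspecification. When the model is correct and $\xi>0$, \eqref{eq:rhoxi} is faster by a power of $c_n$.

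\section{Convergence rates without test inputs}\label{sec:3}

We now take $N=0$ and define
\[
\bar\rho_n=m^2c_n^2\,\min\Big\{1,\frac Bm\Big\}^{\gamma}.
\]
For bounded weights, $\bar\rho_n=\min\{B,m\}\,mc_n^2$.

Recall that OGA produces nested models $\hat J_k$ with $k$ variables, for $1\le k\le K_n=M_Kc_n^{-1}$. OGA+HDIC returns the least squares fit, with intercept, of the model that minimizes
\[
\mathrm{HDIC}(\hat J_k)=\{1+s_a(k+1)c_n^2\}\,\hat\sigma^2(\hat J_k),
\]
where $\hat\sigma^2$ is the mean squared residual. As in \cite{cao2025}, the constant $M_K$ is sufficiently small and the constant $s_a$ is sufficiently large.

\begin{theorem}\label{thm:oga}
Assume (C\ref{c1}).
\begin{itemize}
\item[(i)] Under (C\ref{c2})--(C\ref{c4}), $\CPE(\hb(\mathcal G_0))\le C\bar\rho_n$ with probability at least $1-C/p$.
\item[(ii)] If $m\to\infty$, there are models satisfying (C\ref{c2})--(C\ref{c4}) in which the error of OGA+HDIC is at least $c\bar\rho_n$ with probability tending to one. The same holds for the Lasso minimizing $\frac12\|\y-\X\bm b\|_n^2+\lambda\|\bm b\|_1$ with $\lambda>10c_n$.
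\end{itemize}
\end{theorem}

For fixed $B$ and every finite $q$, the ratio $\bar\rho_n/\rho_n$ grows like a positive power of $m$. For example, let $\xi=1$ and $q=1/2$. The minimax rate is then $(\log p/n)^{2/3}$, whereas the worst-case error of OGA+HDIC is at least of order $(\log p/n)^{7/12}$.

This loss is not caused by a lack of information about $Q$. For integers $i\ge0$ and $k$ with $4^i\le k\le n$, and for each average $\bm u$ of $k$ vectors from $\{\pm\bm e_1,\dots,\pm\bm e_p\}$, repetitions allowed, let
\begin{equation}\label{eq:g}
g_{i,\bm u}(\x)=\mathrm{sign}(\bm u^\top\x)\,I\{|\bm u^\top\x|>2^{1-i}\}.
\end{equation}
The \emph{uniform Dantzig selector} $\hb^{\rm uni}$ is \eqref{eq:lp} with all pairs $((g_{i,\bm u}(\x_t))_{t\le n},k)$ added to $\mathcal G_0$. It uses the training sample alone.

\begin{theorem}\label{thm:uni}
Assume (C\ref{c1}), (C\ref{c2}) and (C\ref{c4}). With probability at least $1-C/p$,
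\begin{equation}\label{eq:tail}
P\Big(\x:\ \{(\hb^{\rm uni}-\be)^\top\x\}^2>z\,mc_n^2\Big)\le\frac{C\log(ez)}{z^2}\qquad\text{for all }z\ge1 .
\end{equation}
On the same event, simultaneously for all $B\ge2$ and all $Q$ satisfying (C\ref{c3}),
\begin{equation}\label{eq:uni}
\CPE(\hb^{\rm uni})\le C\rho_n\log^{3/2}(em).
\end{equation}
If $q>1$, then also $\CPE(\hb^{\rm uni})\le C\{B\log(eB)\}^{1/2}\,mc_n^2$.
\end{theorem}

The usual bound on the mean squared error under $P$ gives only $C/z$ in \eqref{eq:tail}. The improvement to nearly $z^{-2}$ has a strong consequence when $q>1$ and $B$ is fixed: one estimator attains the no-shift rate under every admissible test distribution, even one chosen after the estimator has been computed.

The program defining $\hb^{\rm uni}$ has exponentially many constraints. The next theorem shows that there is no efficient substitute, under the following standard hypothesis (see \citealp{berthet2013}, and \citealp{brennan2018}).

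\begin{condition}[planted clique]\label{c6}
Let $\pi_D=O(D^{-1/2-\nu})$ for some $\nu>0$. Under the null hypothesis, a graph on $D$ vertices has independent edges with probability $1/2$. Under the alternative, each vertex is also marked independently with probability $\pi_D$, and all marked vertices are joined. No sequence of randomized polynomial-time tests has both error probabilities tending to zero along a sequence $D\to\infty$.
\end{condition}

\noindent
As is customary in such reductions, elementary real operations and Gaussian sampling have unit cost.

\begin{theorem}\label{thm:pc}
Assume (C\ref{c1}) and (C\ref{c6}), and suppose that $\log p=O(\log n)$ and $\log n=O(\log m)$. Let $\tau>0$. No randomized polynomial-time estimator based on the training sample alone satisfies $E[\CPE(\hb)]\le n^{-\tau}\bar\rho_n$ for all large $n$ and all models obeying (C\ref{c2})--(C\ref{c4}).
\end{theorem}

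By Theorem \ref{thm:oga}(i), $\bar\rho_n$ is thus the best polynomial-time rate without test inputs, up to arbitrarily small powers of $n$. By Theorem \ref{thm:minimax}, test inputs remove this barrier. The hardness result of \cite{zhang2014} for sparse regression rests on ill-conditioned designs. Here $\Gtr$ has a bounded condition number, and optimal prediction under $P$ is easy.

Under (C\ref{c5}), test inputs are needed whatever the computing time.

\begin{theorem}\label{thm:cov}
Assume (C\ref{c1}) and \eqref{eq:eta}, and let $N=0$. Over the models satisfying (C\ref{c2}), (C\ref{c4}) and (C\ref{c5}),
\[
\inf_{\hb}\ \sup\ E[\CPE(\hb)]\asymp\min\{B,m\}\,mc_n^2 .
\]
\end{theorem}

\section{Proofs of Theorems \ref{thm:oracle}, \ref{thm:minimax}, and \ref{thm:oga}--\ref{thm:cov}}\label{sec:4}

Section \ref{sec:lem} contains four lemmas. The results of Section \ref{sec:2} are proved in Section \ref{sec:p2}, and those of Section \ref{sec:3} in Sections \ref{sec:p3} and \ref{sec:p4}. We write $P_0$ for the uniform distribution on $\{\pm1\}^p$. For $S\subset\{1,\dots,p\}$, $P_S$ is $P_0$ conditioned on the coordinates in $S$ being equal, and $\bm1_S$ is the indicator vector of $S$. In all lower bounds the noise is $N(0,1)$, and $\theta\in(0,\min\{1,R\}]$ is a constant that may be taken as small as we wish.

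\subsection{Some basic lemmas}\label{sec:lem}

\begin{lemma}\label{lem:sparse}
Let $m=\lfloor c_n^{-1/(1+\xi)}\rfloor\ge1$. Then \eqref{eq:xi} implies (C\ref{c4}), with $R$ depending only on $(\xi,C_\xi)$. Conversely, for small $\theta$, \eqref{eq:xi} holds for every $\be=a\bm1_S$ with $\sharp S\le m$ and $0<a\le\theta c_n$.
\end{lemma}

\noindent{\sc proof}.
In this proof, constants depend on $(\xi,C_\xi)$. Taking $J=\{1,\dots,p\}$ bounds $\|\be\|_1$. For $J_t=\{j:|\beta_j|\le t\}$ we have $\|\be_{J_t}\|_2^2\le t\|\be_{J_t}\|_1$, so \eqref{eq:xi} gives $\|\be_{J_t}\|_1\le Ct^{\xi/(1+\xi)}$. Hence
\[
\sum_j\min\{|\beta_j|,c_n\}\le\sum_{i\ge0}2^{1-i}\|\be_{J_{2^ic_n}}\|_1\le Cc_n^{\xi/(1+\xi)}\le 2Cmc_n .
\]
For the converse, $\|\be\|_2\le\theta$. If $\sharp(J\cap S)=k\ge1$, the ratio $\|\be_J\|_1/\|\be_J\|_2^{2\xi/(2\xi+1)}$ equals $(k^{1+\xi}a)^{1/(2\xi+1)}\le\theta^{1/(2\xi+1)}$. \hfill$\blacksquare$

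\medskip
Every coefficient vector in our lower bounds has the form given in Lemma \ref{lem:sparse}.

\begin{lemma}\label{lem:ds}
Assume (C\ref{c1}), (C\ref{c2}) and (C\ref{c4}). Let $\mathcal G\supset\mathcal G_0$ depend only on the inputs and contain at most $p^{4k}$ pairs with second entry $k$. Put $\De=\hb(\mathcal G)-\be$. With probability at least $1-C/p$, we have $\|\hb(\mathcal G)\|_1\le R$,
\begin{gather}
|\langle\g,\X\De\rangle_n|\le8\sqrt k\,c_n\|\g\|_n\quad\text{for all }(\g,k)\in\mathcal G,\label{eq:con}\\
\|\De\|_1\le\min\{2R,\,Cmc_n\},\qquad \De^\top\Gtr\De\le Cmc_n^2.\label{eq:l1}
\end{gather}
\end{lemma}

\noindent{\sc proof}.
Given the inputs, $\be$ violates the constraint for $(\g,k)$ with probability at most $2p^{-8k}$. So $\be$ is feasible with probability at least $1-2\sum_kp^{-4k}$. By Hoeffding's inequality, with probability at least $1-2p^{-6}$, every entry of $\X^\top\X/n-\Gtr$ is at most $4c_n$ in absolute value. Suppose that both events occur.

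Feasibility gives \eqref{eq:con} and $\|\hb(\mathcal G)\|_1\le\|\be\|_1\le R$. Applying \eqref{eq:con} to $\mathcal G_0$ yields $\|\Gtr\De\|_\infty\le8c_n+8Rc_n$, and therefore
\begin{equation}\label{eq:basic}
\kappa\|\De\|_2^2\le\De^\top\Gtr\De\le8(1+R)c_n\|\De\|_1 .
\end{equation}
Let $J=\{j:|\beta_j|>c_n\}$, so that $\sharp J\le Rm$ and $\|\be_{J^c}\|_1\le Rmc_n$. From $\|\hb(\mathcal G)\|_1\le\|\be\|_1$ we get $\|\De_{J^c}\|_1\le\|\De_J\|_1+2\|\be_{J^c}\|_1$. Thus
\[
\|\De\|_1\le2\sqrt{Rm}\,\|\De\|_2+2Rmc_n\le C(mc_n\|\De\|_1)^{1/2}+2Rmc_n .
\]
This inequality and \eqref{eq:basic} give \eqref{eq:l1}. \hfill$\blacksquare$

\medskip
Both of our estimators meet the counting condition. There are at most $p^2$ vectors \eqref{eq:bal}, and for each $k$ there are at most $k(2p)^k\le p^{3k}$ functions \eqref{eq:g}.

\begin{lemma}\label{lem:bern}
Assume (C\ref{c2}). Let $g$ be a fixed function with $|g|\le T$ and $\|g\|_{L^2(P)}\le v$, let $\g=(g(\x_t))_{t\le n}$, and let $k\ge1$. With probability at least $1-4p^{-7k}$,
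\[
\big\|\X^\top\g/n-E_P[g(\x)\x]\big\|_\infty\le C(v\sqrt k\,c_n+Tkc_n^2),\qquad\|\g\|_n\le C(v+T\sqrt k\,c_n).
\]
\end{lemma}

\noindent{\sc proof}.
The variables $g(\x)x_j$ are bounded by $T$ and have second moments at most $v^2$. The variable $g(\x)^2$ is bounded by $T^2$ and has second moment at most $T^2v^2$. Apply Bernstein's inequality to each of these $p+1$ variables, with failure probability $2p^{-8k}$. \hfill$\blacksquare$

\begin{lemma}\label{lem:w}
(i) Under (C\ref{c3}), $E_Q[\phi]\le B^\gamma(E_P[\phi^{1/\gamma}])^\gamma$ for every function $\phi\ge0$.

\noindent(ii) Suppose that $P\ge\pi P_1$ for a distribution $P_1$ and some $\pi>0$. Then (C\ref{c3}) holds for
\begin{equation}\label{eq:Q}
Q=(1-\delta)P+\delta P_1,\qquad\delta=(1-2^{-\gamma})\min\{1,B\pi\}^\gamma\le1/2 .
\end{equation}
\end{lemma}

\noindent{\sc proof}.
Condition (C\ref{c3}) is equivalent to $\|w\|_{L^{1+q}(P)}\le B^\gamma$, so (i) is H\"older's inequality. In (ii), $\ell=dP_1/dP$ satisfies $\ell\le1/\pi$ and $E_P[\ell]=1$, whence $\|\ell\|_{L^{1+q}(P)}\le\pi^{-\gamma}$. Since $w\le1+\delta\ell$ and $B\ge2$, we get $\|w\|_{L^{1+q}(P)}\le1+(1-2^{-\gamma})B^\gamma\le B^\gamma$. \hfill$\blacksquare$

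\subsection{Proofs of Theorems \ref{thm:oracle} and \ref{thm:minimax}}\label{sec:p2}

{\sc proof of Theorem \ref{thm:oracle}}.
Put $v=1+\Psi_m$. The choice $g=0$ shows that $\Psi_m\le m$. For each $j$, choose $g_j$ with
\[
\|g_j\|_{L^2(P)}\le v,\qquad\|E_P[g_j(\x)\x]-\Gte\bm e_j\|_\infty\le v/m .
\]
Let $\bar g_j=g_jI\{|g_j|\le v/c_n\}$, so that $E_P|g_j-\bar g_j|\le vc_n$. Apply Lemma \ref{lem:bern} with $k=1$ and $T=v/c_n$, and recall that $c_n\le1/m$. With probability at least $1-C/p$, for all $j$,
\[
\|\bar\g_j\|_n\le C_1v,\qquad\|\X^\top\bar\g_j/n-\Gte\bm e_j\|_\infty\le Cv/m,
\]
where $C_1\ge1$ is a constant. With probability at least $1-C/p$, the entries of $\hat{\bm\Gamma}^{te}-\Gte$ are at most $4(\log p/N)^{1/2}$ in absolute value and the conclusions of Lemma \ref{lem:ds} hold. We work on these events.

Since $v\le1+\sqrt n$, there is an index $i\le\log_2n$ with $C_1v\le2^i\le2C_1v$. Then $\bar\g_j$ is feasible in \eqref{eq:bal}, and so
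\[
\|\X^\top\g_{ji}/n-\Gte\bm e_j\|_\infty\le Cv/m+8(\log p/N)^{1/2}.
\]
By \eqref{eq:con} and \eqref{eq:l1}, for every $j$,
\[
|\bm e_j^\top\Gte\De|\le|\langle\g_{ji},\X\De\rangle_n|+\|\De\|_1\|\X^\top\g_{ji}/n-\Gte\bm e_j\|_\infty\le Cc_n\{v+m(\log p/N)^{1/2}\}.
\]
The theorem follows from $\CPE(\hb^{\rm bal})\le\|\De\|_1\|\Gte\De\|_\infty$ and \eqref{eq:l1}. \hfill$\blacksquare$

\medskip
\noindent{\sc proof of Theorem \ref{thm:minimax}}.

\noindent{\sc step I: the upper bound}.
Under (C\ref{c3}), the choice $g=x_jwI\{w\le b\}$ gives
\[
\Psi_m\le(E_Q[wI\{w\le b\}])^{1/2}+m\,Q(w>b).
\]
If $q\ge1$, take $b=\infty$ to obtain $\Psi_m\le\sqrt B$. If $q<1$, the right-hand side is at most $(B^qb^{1-q})^{1/2}+m(B/b)^q$, which equals $2m(B/m^2)^\gamma$ at $b=(m^2B^q)^{1/(1+q)}$. Under (C\ref{c5}), take $g=\x^\top(\Gtr)^{-1}\Gte\bm e_j$. Then $E_P[g(\x)\x]=\Gte\bm e_j$ and
\[
E_P[g^2]=\bm e_j^\top\Gte(\Gtr)^{-1}\Gte\bm e_j\le B\,\bm e_j^\top\Gte\bm e_j\le B .
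\]
Since also $\Psi_m\le m$ and $\rho_n\ge mc_n^2$, Theorem \ref{thm:oracle} gives the bound in probability. For the bound in expectation, reset the estimator to $\bm0$ when its $\ell_1$ norm exceeds $R$. The exceptional event then contributes at most $4R^2C/p\le C\rho_n$.

\medskip
\noindent{\sc step II: a prior for the lower bound}.
Fix an integer $1\le h\le m$. Let $k=\lfloor m/h\rfloor$ and $M=\lfloor p^\eta\rfloor$, so that $m/2\le kh\le m$. By \eqref{eq:eta}, $kh^2M^2\le p$. We can therefore form $k$ disjoint groups of coordinates, each made of $M$ blocks, where each block is made of $h$ cells of size $hM$.

Let $P_1$ be $P_0$ conditioned on the coordinates being equal within every block. Put $\pi=1/(2h^2)$ and $P=(1-\pi)P_0+\pi P_1$, and define $Q$ by \eqref{eq:Q}. Then (C\ref{c2}) and (C\ref{c3}) hold.

In group $i$, select a block $L_i$ uniformly. In each cell of each selected block, select one coordinate uniformly. All choices are independent. Let $S$ be the set of the $kh$ selected coordinates, and put $\be=a\bm1_S$ with $a=\theta c_n$. Then (C\ref{c4}) holds and $ma\le1$. The distributions $P$ and $Q$ do not depend on $\be$, so the test inputs carry no information about it.

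\medskip
\noindent{\sc step III: the selected blocks cannot be identified}.
We use a second-moment calculation of the kind employed for sparse linear functionals, for instance by \cite{cai2017}. Let $\mathbb P_L$ be the law of the training sample given $L=(L_1,\dots,L_k)$, and let $\mathbb P_*$ be its law when $\be=\bm0$. Draw $S$ and $S'$ independently given $L$, and put $U=a\bm1_S^\top\x$ and $U'=a\bm1_{S'}^\top\x$. Since the noise is standard normal,
\[
1+\chi^2(\mathbb P_L\|\mathbb P_*)=E_{S,S'}\big[(E_P[e^{UU'}])^n\big].
\]
The overlap $O=\sharp(S\cap S')$ is binomial with parameters $kh$ and $1/(hM)$. We have $|UU'|\le1$ and
\begin{align*}
E_P[UU']&\le a^2O+\pi kh^2a^2=a^2(O+k/2),\\
E_P[(UU')^2]&\le E_P[U^4]\le3(kha^2)^2+3\pi(kh^2a^2)^2\le5m^2a^4\le5a^2 .
\end{align*}
Take $\theta^2\le\eta/24$, so that $p^{\theta^2}\le M$. Using $e^z\le1+z+z^2$ for $|z|\le1$ and $na^2=\theta^2\log p$, we obtain
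\[
1+\chi^2(\mathbb P_L\|\mathbb P_*)\le E\big[p^{\theta^2(O+6k)}\big]\le p^{6\theta^2k}\Big(1+\frac{p^{\theta^2}}{hM}\Big)^{kh}\le p^{6\theta^2k}e^k .
\]
The Kullback--Leibler divergence is at most $\log(1+\chi^2)$. Hence the mutual information between $L$ and the data is at most $k(6\theta^2\log p+1)$. As the $L_i$ are independent, this also bounds the sum of their individual mutual informations with the data. Fano's inequality now gives, for any estimators $\hat L_i$,
\begin{equation}\label{eq:fano}
\frac1k\sum_{i=1}^k\Pr(\hat L_i\ne L_i)\ge1-\frac{6\theta^2\log p+1+\log2}{\log M}\ge\frac12 .
\end{equation}

\medskip
\noindent{\sc step IV: the lower bound}.
Given $\hb$, let $\hat L_i$ be a block of group $i$ on which the sum of the entries of $\hb$ is largest. The true sum is $ha$ on block $L_i$ and zero on the others. So if $\hat L_i\ne L_i$, the squared errors of these two block sums add up to at least $(ha)^2/2$. Moreover, $E_{P_1}[\{(\hb-\be)^\top\x\}^2]$ is at least the total of the squared errors of all block sums. By \eqref{eq:Q} and \eqref{eq:fano}, the Bayes risk is at least
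\[
\frac{\delta k(ha)^2}{4}\ge c\,h\min\{1,B/h^2\}^\gamma\,mc_n^2 .
\]
Choose $h=m$ if $q\le1$, and $h=\min\{m,\lfloor\sqrt B\rfloor\}$ if $q>1$. In both cases the last expression is at least $c\rho_n$. The construction for $q=\infty$ also satisfies (C\ref{c5}). \hfill$\blacksquare$

\subsection{Proofs of Theorems \ref{thm:oga} and \ref{thm:uni}}\label{sec:p3}

{\sc proof of Theorem \ref{thm:oga}}.
For (i), put $f(\x)=\De^\top\x$, so that $|f|\le\|\De\|_1$. By Lemma \ref{lem:w}(i),
\[
E_Q[f^2]\le\min\big\{\|\De\|_1^2,\ B^\gamma(E_P[f^2])^\gamma\|\De\|_1^{2(1-\gamma)}\big\}.
\]
By \eqref{eq:l1}, this is at most $C\bar\rho_n$.

For (ii), fix $S$ with $\sharp S=m$. Let $\be=a\bm1_S$ with $a=\theta c_n$, let $\pi=1/(2m)$, and let $P=(1-\pi)P_0+\pi P_S$. Define $Q$ by \eqref{eq:Q} with $P_1=P_S$. Then
\begin{equation}\label{eq:signal}
\|\Gtr\be\|_\infty\le2c_n,\qquad E_Q[(\be^\top\x)^2]\ge\delta m^2a^2\ge c\bar\rho_n .
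\end{equation}
Append a constant covariate to $\x$. Since $E_P[\x]=\bm0$, the second-moment matrix still has all eigenvalues at least $1/2$. The two concentration bounds in the proof of Lemma \ref{lem:ds} show that, with probability tending to one,
\[
\|\X^\top\y/n\|_\infty\le2c_n+4c_n\|\be\|_1+4c_n\le10c_n .
\]
They also show that, if $M_K\le1/32$, every principal submatrix of $\X^\top\X/n$ of order at most $K_n+1$ has all eigenvalues at least $1/4$.

On this event the Lasso returns $\bm0$. The least squares coefficients of $\hat J_k$ have Euclidean norm at most $40\sqrt{k+1}\,c_n$, and
\[
0\le\|\y\|_n^2-\hat\sigma^2(\hat J_k)\le400(k+1)c_n^2 .
\]
Since $\be^\top\Gtr\be\le2c_n\to0$, we have $\hat\sigma^2(\hat J_k)=1+o_p(1)$ uniformly in $k\le K_n$. Consequently,
\begin{align*}
\mathrm{HDIC}(\hat J_k)-\|\y\|_n^2&\ge(k+1)c_n^2\{s_a-400+o_p(1)\},\\
\mathrm{HDIC}(\hat J_1)-\|\y\|_n^2&\le2c_n^2\{s_a+o_p(1)\}.
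\end{align*}
If $s_a>1200$, the selected model is $\hat J_1$ with probability tending to one, and the fitted predictor is bounded by $80c_n$. The claim follows from \eqref{eq:signal}, because $\bar\rho_n/c_n^2\ge m\to\infty$. \hfill$\blacksquare$

\medskip
\noindent{\sc proof of Theorem \ref{thm:uni}}.

\noindent{\sc step I: population constraints}.
Apply Lemma \ref{lem:ds}, and apply Lemma \ref{lem:bern} with $T=1$ to every function \eqref{eq:g} with its own $k$. The total failure probability is at most $C/p$. Put $\De=\hb^{\rm uni}-\be$, $f(\x)=\De^\top\x$ and $r=\|\De\|_1\le2R$. Outside the failure event, every function $g$ in \eqref{eq:g} with index $k$ satisfies
\begin{equation}\label{eq:pop}
|E_P[gf]|\le|\langle\g,\X\De\rangle_n|+r\big\|\X^\top\g/n-E_P[g(\x)\x]\big\|_\infty\le C\big(\sqrt k\,c_n\|g\|_{L^2(P)}+kc_n^2\big).
\end{equation}
Fix such a sample. We may assume $r>0$.

\medskip
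\noindent{\sc step II: proof of \eqref{eq:tail}}.
We use Maurey's sampling argument, as in the margin bounds of \cite{schapire1998}. Fix $i\ge0$ and $4^i\le k\le n$, and put $s=2^{-i}$, $t=sr$ and $\zeta=e^{-ks^2/2}$. Let $\bm u$ be the average of $k$ independent vectors, each equal to $\mathrm{sign}(\Delta_j)\bm e_j$ with probability $|\Delta_j|/r$. For fixed $\x$, $\bm u^\top\x$ is an average of independent variables in $[-1,1]$ with mean $\mu=f(\x)/r$. Write $g=g_{i,\bm u}$ and $\alpha(\x)=\Pr_{\bm u}(g(\x)\ne0)$. We claim that
\begin{equation}\label{eq:point}
\mu\,E_{\bm u}[g(\x)]\ge s\{\alpha(\x)-4\zeta\}.
\end{equation}
If $|\mu|\le s$, Hoeffding's inequality gives $\alpha(\x)\le2\zeta$. The left-hand side is at least $-s\alpha(\x)$, which suffices. If $|\mu|>s$, then $g(\x)$ has the sign opposite to $\mu$ with probability at most $e^{-k\mu^2/2}$. The left-hand side is then at least
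\[
|\mu|\alpha(\x)-2|\mu|e^{-k\mu^2/2}\ge s\alpha(\x)-2s\zeta,
\]
because $z\mapsto ze^{-kz^2/2}$ decreases for $z\ge k^{-1/2}$, and $s\ge k^{-1/2}$. This proves \eqref{eq:point}.

Let $\bar\alpha=E_P[\alpha(\x)]=E_{\bm u}\|g\|_{L^2(P)}^2$. Averaging \eqref{eq:pop} over $\bm u$ and using \eqref{eq:point} and $t\le2R$, we get
\[
t(\bar\alpha-4\zeta)\le C\big(\sqrt{k\bar\alpha}\,c_n+kc_n^2\big)\le t\bar\alpha/2+Ckc_n^2/t .
\]
If $|f(\x)|>3t$, then $\alpha(\x)\ge1-\zeta\ge1/3$. Therefore
\begin{equation}\label{eq:level}
P(|f|>3t)\le3\bar\alpha\le C\big(e^{-ks^2/2}+kc_n^2/t^2\big).
\end{equation}
The resulting bound on $P(|f|>3t)$ also holds for $k>n$, since then $kc_n^2/t^2\ge1/(4R^2)$.

Now let $z\ge1$. If $\sqrt{zm}\,c_n\ge r$, the probability in \eqref{eq:tail} is zero. Otherwise choose $i$ so that $3t\le\sqrt{zm}\,c_n<6t$, and take $k=4^i\lceil4\log(ez)\rceil$. Then $e^{-ks^2/2}\le z^{-2}$. Since $r\le Cmc_n$,
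\[
\frac{kc_n^2}{t^2}=\lceil4\log(ez)\rceil\,\frac{r^2c_n^2}{t^4}\le\frac{C\log(ez)}{z^2}.
\]
Thus \eqref{eq:level} gives \eqref{eq:tail}.

\medskip
\noindent{\sc step III: proof of \eqref{eq:uni}}.
By Lemma \ref{lem:w}(i), $Q(A)\le\{BP(A)\}^\gamma$ for every event $A$. Since $f^2\le Cm^2c_n^2$,
\[
\frac{E_Q[f^2]}{mc_n^2}\le1+\int_1^{Cm}\min\Big\{1,\frac{CB\log(ez)}{z^2}\Big\}^\gamma dz .
\]
The right-hand side is always at most $Cm$, which proves \eqref{eq:uni} when $B\ge m^2$. If $q\le1$, then $2\gamma\le1$ and the integral is at most $CB^\gamma m^{1-2\gamma}\log^{1+\gamma}(em)$. If $q>1$, then $2\gamma>1$, and splitting the integral at $z_0=\{B\log(eB)\}^{1/2}$ bounds it by $Cz_0$. These estimates give the remaining assertions. \hfill$\blacksquare$

\subsection{Proofs of Theorems \ref{thm:pc} and \ref{thm:cov}}\label{sec:p4}

{\sc proof of Theorem \ref{thm:pc}}.
Suppose that such an estimator exists. We may assume $\tau\le1$, and constants in this proof may also depend on $\sup_n\log p/\log n$. Put
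\[
\nu=\tau/16,\qquad d=m^2,\qquad k=d^{1/2-\nu}=m^{1-2\nu},\qquad\mu=\frac1{\log n},\qquad a_0=\frac1{\sqrt n\log n},\qquad a=a_0\mu .
\]
Note that $d\le n\le p$. We construct a test for a graph on $4d$ vertices with marking probability $k/d$. The idea is to use rows of the adjacency matrix as the training population, so that the clique becomes a rare subpopulation that $Q$ may emphasize.

\medskip
\noindent{\sc step I: the test}.
Split the vertices into sets $U,U',V,V'$ of size $d$, and identify $V$ with the first $d$ coordinates. Let $Z_{uv}=1$ if $u$ and $v$ are adjacent and $Z_{uv}=-1$ otherwise. Let $\bm Z=(Z_{uv})_{u\in U,v\in V}$. For $u\in U$, let $P^{(u)}$ be the law of the vector whose first $d$ coordinates are row $u$ of $\bm Z$ and whose other coordinates are independent random signs. Put
\[
P=\frac12P_0+\frac1{2d}\sum_{u\in U}P^{(u)} .
\]

We convert edges into nearly Gaussian variables by the device of \cite{mawu2015}. Let $\varphi$ be the standard normal density and $\psi(z)=\min\{\varphi(z-\mu),2\varphi(z)\}$. Let $F_1$ and $F_{-1}$ have densities proportional to $\psi$ and $2\varphi-\psi$. Both can be simulated by rejection from $\varphi$, with acceptance probability close to $1/2$, so a limit of $n$ trials per draw has a negligible effect. We have
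\[
0\le1-\int\psi\le\Pr\Big(N(0,1)>\frac{\log2}{\mu}-\frac\mu2\Big)\le e^{-c\log^2n}.
\]
Hence $F_1$ is within $2e^{-c\log^2n}$ of $N(\mu,1)$ in total variation, and $(F_1+F_{-1})/2$ is equally close to $N(0,1)$.

For each $u'\in U'$, perform the following run.
\begin{enumerate}
\item Draw the $n$ rows of $\X$ independently from $P$. Let $\X_V$ consist of its first $d$ columns. Abandon the run if $a_0\|\X_V\|_2>1$.
\item Draw $\omega_v\sim F_{Z_{u'v}}$ for $v\in V$ and $\bm\omega'\sim N(\bm0,\bm I_n)$, all independently. Set
\[
\y=a_0\X_V\bm\omega+(\bm I_n-a_0^2\X_V\X_V^\top)^{1/2}\bm\omega' .
\]
\item Compute $\hb$ from $(\X,\y)$, and let $T=\{u\in U:(\bm Z\hb_V)_u\ge ak/4\}$.
\end{enumerate}
Reject the null hypothesis if, for some run and some $v'\in V'$,
\begin{equation}\label{eq:rej}
\sum_{u\in T}Z_{uv'}>(6\,\sharp T\log d)^{1/2}.
\end{equation}
The running time is polynomial in $d$. Under the null hypothesis, each $T$ is independent of the edges between $U$ and $V'$. By Hoeffding's inequality, the rejection probability is at most $d^2\cdot d^{-3}\to0$.

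\medskip
\noindent{\sc step II: the simulated sample under the alternative}.
Let $U_0$ and $S$ be the marked vertices in $U$ and $V$. With probability tending to one, both sets have size between $k/2$ and $2k\le m$, and both $U'$ and $V'$ contain a marked vertex. Also, $\|\bm Z\|_2^2\le Cd$ with probability tending to one. Indeed, a $d\times d$ matrix of independent signs has norm at most $C\sqrt d$ with such probability \citep[Theorem 4.4.5]{vershynin2018}, and planting changes it by at most $4k$ in Frobenius norm. Condition on the marks and on $\bm Z$ having these properties, and consider the run of the first marked $u'\in U'$.

The matrix Chernoff inequality \citep[Theorem 5.1.1]{tropp2015} states that independent positive semidefinite $d\times d$ matrices $\bm A_t$ of norm at most $b$ satisfy $E\|\sum_t\bm A_t\|_2\le(e-1)\|\sum_tE\bm A_t\|_2+b\log d$. It gives $E\|\X_V\|_2^2\le Cn+d\log d$. So the run is abandoned with probability $O(1/\log n)$.

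The vector $\bm\omega$ is independent of $\X$, and its law is within $o(1)$ of $N(\mu\bm1_S,\bm I_d)$ in total variation. For an exactly normal $\bm\omega$, the law of $\y$ given $\X$ is $N(\X\be,\bm I_n)$ with $\be=a\bm1_S$. Up to an error $o(1)$ in total variation, $(\X,\y)$ is therefore a training sample from $(P,\be)$.

Let $P_1$ be the average of $P^{(u)}$ over $u\in U_0$. Then $P\ge\pi P_1$ with $\pi=\sharp U_0/(2d)\ge m^{-1-2\nu}/4$. Define $Q$ by \eqref{eq:Q}. The model $(P,Q,\be)$ satisfies (C\ref{c2})--(C\ref{c4}) for large $n$. Since $m\le\sqrt n$ and $c_n^2\le C\log n/n$,
\[
\delta(ak)^2\ge c\,m^{-6\nu}\min\{1,B/m\}^\gamma\frac{m^2}{n\log^4n}\ge\frac{c\,n^{-3\nu}}{\log^5n}\,\bar\rho_n .
\]
Markov's inequality now shows that, with probability tending to one,
\begin{equation}\label{eq:good}
\CPE(\hb)\le n^{-\tau/2}\bar\rho_n\le n^{-\tau/4}\delta(ak)^2 .
\end{equation}

\medskip
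\noindent{\sc step III: power}.
Put $e_u=(\bm Z(\hb-\be)_V)_u$. Under $P^{(u)}$ the remaining coordinates have mean zero, so
\begin{equation}\label{eq:split}
\CPE(\hb)\ge\frac1{4d}\sum_{u\in U}e_u^2+\frac{\delta}{\sharp U_0}\sum_{u\in U_0}e_u^2 .
\end{equation}
For $u\in U_0$ we have $(\bm Z\be_V)_u=a\,\sharp S\ge ak/2$. Thus $|e_u|\ge ak/4$ on $U_0\setminus T$. By \eqref{eq:good} and \eqref{eq:split}, $\sharp(U_0\setminus T)\le16n^{-\tau/4}\sharp U_0$, and hence $\sharp(T\cap U_0)\ge k/4$. The same two inequalities give
\[
\sharp T\,\Big(\frac{ak}4\Big)^2\le2\sum_{u\in U}e_u^2+2\|\bm Z\be_V\|_2^2\le8dn^{-\tau/4}(ak)^2+Cda^2k .
\]
Since $d/k^2=m^{4\nu}\le n^{\tau/8}$, it follows that
\[
\frac{\sharp T\log d}{k^2}\le C\big(n^{-\tau/8}+m^{6\nu-1}\big)\log d\to0 .
\]
Take a marked $v'\in V'$. Then $Z_{uv'}=1$ for $u\in U_0$, while the other $Z_{uv'}$ are random signs independent of $T$. With probability tending to one, the left-hand side of \eqref{eq:rej} is at least $k/4-(6\,\sharp T\log d)^{1/2}$, and the test rejects. This contradicts (C\ref{c6}). \hfill$\blacksquare$

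\medskip
\noindent{\sc proof of Theorem \ref{thm:cov}}.
Under (C\ref{c5}), $\CPE(\hb)\le\min\{B\De^\top\Gtr\De,\|\De\|_1^2\}$. The upper bound follows from Lemma \ref{lem:ds} for $\hb(\mathcal G_0)$, reset to $\bm0$ when its $\ell_1$ norm exceeds $R$.

For the lower bound, form $m$ disjoint cells of $D=\lfloor p/m\rfloor$ coordinates. Let $S$ contain one uniformly chosen coordinate from each cell, independently. Take
\[
\be=a\bm1_S,\quad a=\theta c_n,\qquad P=P_0,\qquad Q=(1-\delta)P_0+\delta P_S,\quad\delta=\tfrac12\min\{1,B/m\}.
\]
Then $\Gte\preceq(1+\delta m)\bm I_p\preceq B\,\Gtr$, and
\begin{equation}\label{eq:covloss}
\CPE(\hb)\ge\tfrac12\|\hb-\be\|_2^2+\delta(\bm1_S^\top\hb-ma)^2 .
\end{equation}

Let $\bm z=E[\bm1_S\mid\X,\y]$. We show that $E\|\bm z\|_2^2\le1/4$. Fix a cell, and reveal the choices in all other cells. By Jensen's inequality, this can only increase the expected sum of $z_j^2$ over the cell. Subtract the contribution of the other cells from $\y$, and call the result $\y'$. The posterior probabilities in the cell are proportional to $\ell_j=\exp(a\X_j^\top\y'-na^2/2)$. Let $E_*$ denote expectation when $\y'$ is pure noise, so that $E_*[\ell_j^{\,b}]\le p^{b^2\theta^2/2}$ for $b\ge1$. The marginal law of $(\X,\y')$ has density $D^{-1}\sum_j\ell_j$ with respect to the pure-noise law. The contribution of the cell is therefore at most
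\[
E\Big[\frac{\max_j\ell_j}{\sum_j\ell_j}\Big]=\frac1DE_*\Big[\max_j\ell_j\Big]\le\frac1D\Big(\sum_jE_*[\ell_j^{1/\theta}]\Big)^{\theta}\le\frac{p^{3\theta/2}}D .
\]
Summing over the cells and using \eqref{eq:eta}, we get $E\|\bm z\|_2^2\le2p^{3\theta/2-2\eta}\le1/4$, provided $\theta\le\eta$.

Let $\varrho$ be the Bayes risk of $\hb$. By the Cauchy--Schwarz inequality and \eqref{eq:covloss},
\[
ma-\sqrt{\varrho/\delta}\le E[\bm1_S^\top\hb]=E[\bm z^\top\hb]\le\tfrac12\big(\sqrt{2\varrho}+a\sqrt m\big)\le\tfrac12\big(\sqrt{\varrho/\delta}+ma\big).
\]
Hence $\varrho\ge\delta m^2a^2/9\ge c\min\{B,m\}\,mc_n^2$. \hfill$\blacksquare$

\end{document}
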